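# The Sharp Threshold for Learning Mixed Membership Mallows Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Ishwar and Saligrama showed that the reference rankings of most Mixed Membership Mallows Models (M4) can be recovered from polynomially many pairwise comparisons. For $Q$ items, their bound is at least of order $Q^{12}\log Q$. We determine the number actually needed, including its leading constant. For uniformly sampled pairs and fixed model parameters, exact recovery has a sharp threshold at $Q^2\log Q/(2I)$ comparisons, where $I$ is an explicit Chernoff–Hellinger quantity. A polynomial-time algorithm succeeds above the threshold without knowing the prior or the dispersions, and every estimator fails below it. The result covers every prior that uses all the components and any fixed number of comparisons per user, apart from one degeneracy in which recovery is impossible. We also give a finite-sample bound that allows general pair distributions and polynomially many components. Its dependence on the smallest mean weight and on the noise level is optimal.

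## 1 Introduction

In M4 [1], a population shares $K$ Mallows components, and each user mixes them with private weights when answering pairwise comparisons. The main theorem of [1] says that all the reference rankings can be learned efficiently, outside a set of instances of vanishing probability. It combines two facts: random reference rankings are approximately separable, and approximately separable instances with a full-rank prior are learnable.

The resulting sample bound is large. With $W=Q(Q-1)$, Theorem 3 of [1] asks for at least a constant times $W^2\eta^{-4}\log W$ comparisons, where $\eta\le 1/W$. It also contains a term proportional to $(1-\phi)^{-2}$, where $\phi$ bounds the dispersions. The separability estimate is informative only when $Q$ exceeds $L^{2K-1}$ for a margin $L$. No lower bound is given.

This paper replaces that guarantee by an optimal one. Let $M$ users make $N$ comparisons each, and let every component have mean weight at least $\alpha>0$.

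**Theorem 1. (Informal)** *Let the reference rankings and the compared pairs be uniformly random.*

*(a) For fixed $K$, $N\ge1$, prior and dispersions, recovery of all reference rankings is possible in polynomial time above $MN=Q^2\log Q/(2I)$, and impossible below it. The only exception arises when two noiseless components have indistinguishable weights. Then no sample size suffices.*

*(b) For dispersions in $[1/2,\phi]$, order $Q^2\log Q/(\alpha^2(1-\phi))$ comparisons suffice, even when $K$, $N$, $1/\alpha$ and $1/(1-\phi)$ grow like a small power of $Q$. This order cannot be improved.*

Neither separability nor a rank condition is used. The threshold is set by the hardest exchange of two adjacent items. Evidence about an exchange comes from the direct comparisons of the two items and from their comparisons with nearby items. A user's remaining comparisons also help, since they carry information about that user's weights. The constant $I$ accounts for all three sources.

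**Related Work:** Table 1 lists the closest results.

*Mixed Membership Ranking Models:* Besides [1], the noiseless case was treated in [2]. Both papers reduce the problem to topic modeling. Later topic estimators have optimal rates under separability [8] or weaken that assumption [9]. They rely on co-occurrences and nondegenerate weights, and they do not give an exact recovery threshold for rankings.

*Mixtures of Ranking Models:* Mixtures of a constant number of Mallows models are learnable in polynomial time [4, 5]. With a common known dispersion, $O(\log Q)$ samples suffice [6]. These results allow arbitrary centers, but their samples are rankings rather than isolated comparisons. Mixed logit models are learned from comparisons in [7].

*Single Rankings:* Chen, Gao and Zhang [10] found the exact error exponent for one Bradley–Terry–Luce ranking. There too, adjacent exchanges are the bottleneck and nearby opponents supply the information.

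*Borrowed Techniques:* Our refinement step adapts the multistage sorting of Mao, Weed and Rigollet [11]. Dynamic programming over permutations of bounded displacement is due to Braverman and Mossel [12]. The Chernoff–Hellinger divergence, and the plan of following a rough estimate by local likelihood tests, come from Abbe and Sandon [13]. Our initialization reads positions from eigenvector angles, as in circular seriation [15]. It separates those eigenvectors by a variant of the constant modulus method of van der Veen and Paulraj [14].

Table 1: Exact recovery guarantees, with all parameters except $Q$ fixed.

| Method | Observation | Components | Reference rankings | Samples | Lower bound |
|---|---|---|---|---|---|
| This paper | Pairwise, $N\ge1$ | Mallows, general prior | Random | $Q^2\log Q/(2I)$ | Same constant |
| [1] | Pairwise, $N\ge2$ | Mallows, full-rank prior | Approximately separable | Bound is $\Omega(Q^{12}\log Q)$ | None |
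| [6] | Full rankings | Mallows mixture | Arbitrary | $O(\log Q)$ | Same order |

## 2 Mixed Membership Mallows Models

Write $\sigma(i)$ for the position of item $i$ in a ranking $\sigma$. Component $k$ has a reference ranking $\sigma_k$ and a dispersion $\phi_k\in[0,1)$. It gives $\sigma$ probability proportional to $\phi_k^{d(\sigma,\sigma_k)}$, where $d$ is Kendall's distance.

Each user independently draws weights $\theta$ from a prior on the simplex and makes $N$ conditionally independent comparisons. For each comparison, a pair is drawn from a distribution $\mu$, a component from $\theta$, and a fresh ranking from that component. Set $y=1$ if $i$ beats $j$, and $y=-1$ otherwise. Then
$$\Pr(y\mid i,j,\theta)=\frac{1+y\langle\theta,v_{ij}\rangle}{2},\qquad v_{ij}=\big(g_k(\sigma_k(j)-\sigma_k(i))\big)_{k\le K}. \tag{1}$$

**Mallows Model** The function $g_k$ is odd. For $d\ge1$ it is given by Mallows' formula ([3]; see also [6, §1.3]):
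$$\frac{1+g_k(d)}2=\frac{d+1}{1-\phi_k^{d+1}}-\frac d{1-\phi_k^d}. \tag{2}$$
Below, $C$ and $c$ are positive absolute constants unless stated otherwise.

**Proposition 1.** *The function $g_k$ is nondecreasing, and strictly increasing if $\phi_k>0$. Each of its increments is at most $g_k(1)=(1-\phi_k)/(1+\phi_k)$. For $d\ge1$, $0\le 1-g_k(d)\le C\phi_k^{d/2}$.*

**Learning problem** The goal is to output $\sigma_1,\dots,\sigma_K$ up to relabeling. Let $a_k=\mathbb E\theta_k$. The learner is given $K$ and the following bounds:

- $0<\alpha\le\min_k a_k$;
- $\max_k\phi_k\le\phi<1$;
- a lower bound $\phi_0>0$ on the nonzero dispersions;
- a lower bound $\mu_{\min}>0$ on the pair probabilities.

Put $\gamma=1-\phi$, and note that $K\le1/\alpha$.

Call two components $k\ne l$ **twins** if $\phi_k=\phi_l=0$ and either $N=1$ and $a_k=a_l$, or $N\ge2$ and $\theta_k=\theta_l$ almost surely. Under the assumptions of [1], namely $N\ge2$ and $\mathbb E\theta\theta^\top$ of full rank, there are no twins.

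**The information constant** A typical comparison is summarized by a vector in $\{\pm1\}^K$ that records which reference rankings agree with its outcome. The *context* of a comparison is the list $z=(z_1,\dots,z_{N-1})$ of these vectors for the same user's other comparisons. For $v\in[-1,1]^K$ and $0<t<1$, define
$$\vartheta_l(z)=\mathbb E\Big[\theta_l\prod_{n=1}^{N-1}\frac{1+\langle\theta,z_n\rangle}{2^K}\Big],\qquad P_v(z,y)=\sum_l\vartheta_l(z)\frac{1+yv_l}2,$$
$$\Gamma_t(v,v')=1-\sum_{z,y}P_v(z,y)^{1-t}P_{v'}(z,y)^t .$$
Thus $P_v$ is the limiting joint law of context and outcome for a pair with profile $v$.

Fix $k$. An *environment* $\omega$ assigns a linear order on $\mathbb Z$ to each $l\neq k$. Let $v^\omega_{ij}(d)$ be the vector whose $k$-th coordinate is $g_k(d)$, and whose $l$-th coordinate is $+1$ if $i$ precedes $j$ in order $l$ and $-1$ otherwise. With $\pi_0$ the transposition of $0$ and $1$, set
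$$I_k=\inf_\omega\ \sup_{0<t<1}\ \sum_{i<j}\Gamma_t\big(v^\omega_{ij}(j-i),\ v^\omega_{ij}(\pi_0(j)-\pi_0(i))\big),\qquad I=\min_kI_k. \tag{3}$$
Only pairs containing $0$ or $1$ contribute.

To estimate $I_k$, let $h_k(u,u')$ be the minimum of $\Gamma_{1/2}(v,v')$ over vectors with $v_k=u$, $v'_k=u'$ and $v_l=v'_l\in\{\pm1\}$ for $l\ne k$. Put
$$h_k^0=h_k(g_k(1),-g_k(1)),\qquad \Sigma_k=4\sum_{d\ge1}h_k(g_k(d),g_k(d+1)).$$

**Proposition 2.** $\ c\,a_k^2(1-\phi_k)\le h_k^0+\Sigma_k\le I_k\le 2h_k^0+\Sigma_k\le2$.

## 3 Overview of the Algorithm and Theoretical Results

Let $\Lambda=\max\{2,1/\alpha,1/\gamma,1/\phi_0,N,\log Q\}$. **Throughout, we assume $Q\ge\Lambda^{C_0}$** for a large absolute constant $C_0$. For fixed parameters, this holds for all large $Q$. We write $\tilde O(x)$ for a quantity bounded by $\Lambda^Cx$, and choose $C_0$ so that every such factor $\Lambda^C$ is at most $Q^{0.001}$. The imaginary unit is $\iota$.

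### 3.1 Well-Mixed Reference Rankings

Two items are *close* in a ranking if their positions differ by at most $Q^{0.03}$. A *collision* is a pair of items that is close in at least two reference rankings.

**Definition 1. (Well-mixed rankings)** *The reference rankings are well mixed if the following hold.*

*(W1) For any set of one to four indices $k$, and integers $r_k$ not divisible by $Q$,*
$$\Big|\frac1Q\sum_i\exp\Big(\frac{2\pi\iota}Q\sum_kr_k\sigma_k(i)\Big)\Big|\le\frac{\log Q}{\sqrt Q}.$$

*(W2) For $k\ne l$, cyclic intervals of $s$ positions in $\sigma_k$ and $s'$ positions in $\sigma_l$ share at most $2ss'/Q+\log^2Q$ items.*

*(W3) No item is within $Q^{1/3}$ of an end in two rankings.*

*(W4) No pair is close in three rankings. Distinct collisions are disjoint, and no item of one is close to an item of another in any ranking.*

**Lemma 1.** *Independent uniform rankings are well mixed with probability at least $1-Q^{-1/4}$.*

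### 3.2 Coarse-to-Fine Recovery

**Comparison Matrix** We work with a design in which each comparison slot independently holds each given pair with probability $p$, and is otherwise blank. Uniform $\mu$ is the case $p=1/\binom Q2$. Section A reduces general $\mu$ to $p=\mu_{\min}/2$.

A batch of $M'$ users has *depth* $m=M'Np$. Let $A_{ij}$ be the number of wins of $i$ over $j$ minus the number of losses, divided by $m$. Then
$$A_{ij}=\sum_ka_kg_k(\sigma_k(j)-\sigma_k(i))+Z_{ij},\qquad \mathbb EZ=0. \tag{4}$$

**Coarse rankings from eigenvectors** After centering, the sign matrix of a ranking is circulant. The leading eigenspace of the centered $A$ is therefore nearly spanned by Fourier modes of the $K$ rankings. Separating these modes places the items on $K$ circles, which we then cut open.

**Lemma 2.** *Let the rankings be well mixed. From two batches of depth $m\ge1$, the procedure of Section B computes weights $\hat a_k$ and rankings $\tau_k$. With probability at least $1-Q^{-5}$, after relabeling,*
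$$|\hat a_k-a_k|=\tilde O(Q^{-1/2}),\qquad\|\tau_k-\sigma_k\|_\infty\le Q^{0.52}\qquad\text{for all }k.$$

**Local Borda rounds** By Proposition 1, we can choose $L=\lceil C/\gamma\rceil$ with $1-g_k(L)\le\phi_k/256$ for all $k$. Given a displacement bound $D$ and a set $T$ of opponents, put $w=4D+L$ and $W_i=\{j\in T:|\tau_k(j)-\tau_k(i)|\le w\}$. A *round* replaces each $\tau_k$ by the decreasing order of the scores
$$s_k(i)=\hat a_k\!\!\sum_{j\in T\setminus W_i}\!\!\operatorname{sgn}(\tau_k(j)-\tau_k(i))+\sum_{j\in W_i}\Big[A_{ij}-\sum_{l\ne k}\hat a_l\operatorname{sgn}(\tau_l(j)-\tau_l(i))\Big]. \tag{5}$$

Let $\nu=\sqrt{\log Q/m}+\log Q/m$, and let $D_0$ be the least power of two above $C(1+\nu^2)/(\alpha^2\gamma)$. We halve $D$ after each round.

- The *first pass* takes $T$ to be all items. It starts from the least power of two above $Q^{0.52}$ and stops when $D=D_0$.
- The *second pass* first removes from $T$ both items of every pair that lies within $Q^{0.02}$ in two of the current rankings. It then runs the rounds $D=D_0,D_0/2,\dots,1$.

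**Lemma 3.** *Let the rankings be well mixed and let the conclusion of Lemma 2 hold. Outside an event of probability $Q^{-5}$:*

*(a) If $m\ge C/\alpha^2$, the first pass ends with $\|\tau_k-\sigma_k\|_\infty\le D_0$ for all $k$.*

*(b) If all $\phi_k\ge\phi_0$ and $m\ge C\log Q/(\alpha^2\phi_0^2\gamma)$, the second pass ends with $\tau_k=\sigma_k$ for all $k$.*

**Overall Algorithm**

> **Algorithm 1** Recovery of the reference rankings (main steps)
>
> 1. Compute coarse rankings and weights (Section B).
> 2. Run the first pass of Borda rounds.
> 3. Finish in one of two ways.
>    - *Borda finish:* run the second pass.
>    - *Likelihood finish:* on fresh users, maximize a local likelihood by dynamic programming, then resolve the collisions of noiseless components (Section D).

**Computation and Sample Complexity Bounds**

**Theorem 2.** *One run of Algorithm 1 takes $O(MN+Q^3)$ arithmetic operations. For the Borda finish, the implied constant is absolute. For the likelihood finish, it depends on the fixed parameters of Theorem 4.*

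**Theorem 3.** *Let the rankings be well mixed, let $\phi_0\le\phi_k\le\phi$ for all $k$, and let $\delta\in(0,1)$. For every prior with $\min_k a_k\ge\alpha$, if*
$$M\ \ge\ \frac{C\log(Q/\delta)}{N\,\mu_{\min}\,\alpha^2\,\phi_0^2\,(1-\phi)}, \tag{6}$$
*then a majority vote over $\lceil\log(1/\delta)/\log Q\rceil$ runs with the Borda finish recovers all reference rankings with probability at least $1-\delta$.*

**Theorem 4. (Sharp threshold)** *Fix $K,N\ge1$, dispersions in $[0,1)$, a prior with all $a_k>0$, and $\epsilon\in(0,1)$. Let $\mu$ be uniform, let the reference rankings be independent and uniform, and let $Q\to\infty$. Put*
$$M^*=\frac{Q^2\log Q}{2NI}.$$

*(a) If there are no twins and $M\ge(1+\epsilon)M^*$, Algorithm 1 with the likelihood finish recovers all reference rankings with probability tending to one. Its tuning depends only on $\epsilon,K,N,\alpha,\phi,\phi_0$.*

*(b) If $M\le(1-\epsilon)M^*$, the success probability of every estimator tends to zero, even if it knows the prior and the dispersions.*

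*(c) If there are twins, the error probability of every estimator stays bounded away from zero, whatever $M$ is.*

The proofs are in the supplementary material below.

## 4 Examples and Scope

**One component** Let $K=1$ and $\beta_d=(1+g_1(d))/2$. By symmetry, the supremum in (3) is attained at $t=1/2$, so
$$I=\frac{(1-\sqrt{\phi_1})^2}{1+\phi_1}+4\sum_{d\ge1}\Big(1-\sqrt{\beta_d\beta_{d+1}}-\sqrt{(1-\beta_d)(1-\beta_{d+1})}\Big).$$
As $\phi_1\to1$, the first term has order $(1-\phi_1)^2$, while the sum has order $1-\phi_1$. Deciding each pair from its own comparisons would discard most of the information.

**Optimality of Theorem 3** Fix $N$, $\alpha\le1/3$ and $\phi\ge1/2$. Take three components of dispersion $\phi$ and constant weights $\theta=(\alpha,\frac{1-\alpha}2,\frac{1-\alpha}2)$. Opposite signs in the last two coordinates give $h_1(u,u')\le C\alpha^2(u-u')^2$. Propositions 1 and 2 then give $I\le C\alpha^2(1-\phi)$. By Theorem 4(b), the bound (6) with $\phi_0=1/2$, uniform $\mu$ and constant $\delta$ is optimal up to an absolute constant.

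**Scope** Like Theorem 1 of [1], our results cover all but a vanishing fraction of reference rankings. Approximate separability does not imply Definition 1, so Theorem 3 of [1] still applies to some instances that ours do not. The leading constant is established for uniform $\mu$ and fixed parameters only. We have not optimized $C_0$.

# Supplementary Material

## A Preliminaries

**Proof of Proposition 1.** If $\phi_k=0$, then $g_k=\operatorname{sgn}$ and the claims are clear. Otherwise write $\phi_k=e^{-b}$ and $f(y)=y/(e^y-1)$. By (2),
$$1-g_k(d)=-2\int_d^{d+1}f'(bx)\,dx\qquad(d\ge1).$$
We have $0<-f'(y)\le Ce^{-y/2}$ and
$$f''(y)=\frac{(y/2)\coth(y/2)-1}{2\sinh^2(y/2)}\in(0,1/6].$$
This gives monotonicity, the tail bound, and $g_k(d+1)-g_k(d)\le b/3$ for $d\ge 1$. If $b\le\log3$, then $b/3\le\tanh(b/2)=g_k(1)$. If $b>\log3$, then $g_k(1)>1/2$, so every later increment is at most $1-g_k(1)<g_k(1)$. ∎

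**Proof of Proposition 2.** We use three facts.

(F1) The map $t\mapsto\Gamma_t$ is nonnegative and concave, and $\Gamma_t(v',v)=\Gamma_{1-t}(v,v')$. Hence $\Gamma_t(v,v')+\Gamma_t(v',v)\le2\Gamma_{1/2}(v,v')$.

(F2) Suppose $v$ and $v'$ differ only in coordinate $k$, where they equal $u$ and $u'$. Then $\mathrm{TV}(P_v,P_{v'})=a_k|u-u'|/2$. Also $\Gamma_t\le\mathrm{TV}$ and $\Gamma_{1/2}\ge\mathrm{TV}^2/2$.

(F3) In the same situation, $\Gamma_{1/2}=\frac12\sum(\sqrt{P_v}-\sqrt{P_{v'}})^2$ cannot decrease when the interval between $u$ and $u'$ is enlarged, because each $P_v(z,y)$ is affine in $u$.

In (3), the pair $\{0,1\}$ changes its signed distance from $1$ to $-1$. For each $d\ge1$, each of the integers $-d$ and $d+1$ contributes one change $d\to d+1$ and one change $d+1\to d$. Taking $t=1/2$ gives $I_k\ge h_k^0+\Sigma_k$.

For the upper bound, make $0$ and $1$ consecutive in every order of the environment. Place each other integer before or after both, so as to realize the signs minimizing the corresponding $h_k$. Order $0$ and $1$ to realize $h^0_k$. Then (F1) gives $I_k\le2h_k^0+\Sigma_k$. By (F2), this is at most $2g_k(1)+2(1-g_k(1))=2$.

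Finally, the first $\lceil C/(1-\phi_k)\rceil$ increments of $g_k$, starting from $g_k(0)=0$, sum to at least $1/2$. Cauchy–Schwarz and (F2) give the first inequality. ∎

**Proof of Lemma 1.** For (W1), condition on all but one of the rankings involved. The sum over $i$ has mean zero, and a transposition changes it by at most $4$. Azuma's inequality gives failure probability at most $4e^{-c\log^2Q}$. The count in (W2) is hypergeometric, so its failure probability obeys the same bound. There are polynomially many conditions of each kind.

Condition (W3) fails with probability $O(K^2Q^{-1/3})$.

A violation of (W4) consists of $n\in\{2,3,4\}$ items and $n+1$ closeness constraints, all along edges of one path on those items. Within each ranking the constraints form a forest. They therefore hold jointly with probability at most $(3Q^{0.03}/Q)^{n+1}$. The union bound is $O(K^5Q^{0.15-1})$. ∎

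**Reduction of general $\mu$.** Let $p=\mu_{\min}/2$. Independently of the data, draw the multinomial counts $(n_e)$ that the design with parameter $p$ would give to the pairs. Keep a uniformly random $n_e$ of the observed comparisons of each pair $e$, and blank the rest.

By Chernoff bounds, enough comparisons are available except with probability $Q^2e^{-cm}$. Given the observed and requested counts, exchangeability makes the retained arrangement uniform among those with counts $(n_e)$. So the retained data are within $Q^2e^{-cm}$ of the desired design in total variation.

**Lemma 4.** *Let $m\ge1$. Fix an item $i$, a set $J$ of $s\ge1$ items, and complex numbers $|c_j|\le1$. Each of the following has probability at least $1-Q^{-20}$:*

*(a) $\|Z\|_{\rm op}=\tilde O(\sqrt Q)$;*

*(b) $|\sum_{j\in J}c_jZ_{ij}|\le C\nu\sqrt s$;*

*(c) $|\sum_{j\in J'}Z_{ij}|\le C(\nu\sqrt s+s/\sqrt m)$ for all $J'\subseteq J$.*

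*Proof.* A user's contribution $X$ to $mA$ is antisymmetric, has norm at most $N$, and satisfies $\mathbb EXX^\top\preceq N^2pQ\cdot\mathrm{Id}$. The matrix Bernstein inequality [17] gives $m\|Z\|_{\rm op}\le C(\sqrt{mNQ\log Q}+N\log Q)$, which is (a).

For real $c_j$, a user's contribution $X$ to $m\sum_Jc_jA_{ij}$ satisfies $|X|\le B$, where $B\sim\mathrm{Bin}(N,sp)$ and $Nsp\le1$. For $|\lambda|\le1$,
$$\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\lambda^2\,\mathbb E[B^2e^B]\le C\lambda^2Nsp.$$
Sum over users, and treat real and imaginary parts separately. This gives
$$\Pr\Big(\Big|\sum_Jc_jZ_{ij}\Big|>C\big(\sqrt{sx/m}+x/m\big)\Big)\le4e^{-x}.$$
Take $x=21\log Q$ for (b). For (c), take $x=s+21\log Q$ and a union bound over subsets. ∎

## B Coarse Rankings: Proof of Lemma 2

Let $A$ and $A'$ be the matrices of the two batches. Use the inner product $\langle u,u'\rangle=Q^{-1}\sum_i\overline{u(i)}u'(i)$ and its norm. Put $u_{kr}(i)=e^{2\pi\iota r\sigma_k(i)/Q}$. Let $S$ be the $Q$-periodic function with $S(0)=0$ and $S(x)=1-2x/Q$ on $(0,Q)$. Then
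$$\operatorname{sgn}x=S(x)+2x/Q\qquad(|x|<Q). \tag{7}$$

**Step 1: the leading eigenspace.** Let $\Pi$ be the projection onto mean-zero vectors. Form the Hermitian matrix $H=\Pi A\Pi/(\iota Q)$.

By (7), centering the sign matrix of $\sigma_k$ gives the matrix with entries $S(\sigma_k(j)-\sigma_k(i))$. Its eigenvalue on $u_{kr}$, for $r\not\equiv0 \pmod Q$, is
$$\sum_{d=1}^{Q-1}(1-2d/Q)e^{2\pi\iota rd/Q}=\iota\cot(\pi r/Q).$$
Also $\sum_d|g_k(d)-\operatorname{sgn}d|=O(1/\gamma)$. Lemma 4(a) now gives, in operator norm,
$$H=\sum_k\sum_{0<|r|<Q/2}\lambda_{kr}\,u_{kr}\langle u_{kr},\cdot\rangle+\tilde O(Q^{-1/2}),\qquad\lambda_{kr}=\frac{a_k}Q\cot\frac{\pi r}Q.$$

The terms with $|r|>Q^{1/8}$ have total operator norm at most $Q^{-1/8}$. By (W1), the remaining vectors have Gram matrix within $\tilde O(Q^{-3/8})$ of the identity. Hence the eigenvalues of $H$ match the remaining $\lambda_{kr}$, padded with zeros, to within $Q^{-1/9}$.

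Since $\lambda_{kr}\le a_k/(\pi r)$ for $r\ge1$, at most $3/\alpha$ of these numbers exceed $\alpha/9$. We can therefore choose a cutoff in $[\alpha/8,\alpha/5]$ at distance at least $c\alpha^2$ from the spectrum of $H$. Let $U$ be the span of the eigenvectors above the cutoff, and let $\mathcal R$ index the $\lambda_{kr}$ above it. Then $n:=\dim U=|\mathcal R|\le3/\alpha$. For each $k$, the frequencies in $\mathcal R$ form a nonempty initial segment of the positive integers, because $\lambda_{k1}>\alpha/4$.

Lemma 4(b), (W1) and $\sum_{l,s}|\lambda_{ls}|=O(\log Q)$ give
$$\|Hu_{kr}-\lambda_{kr}u_{kr}\|_\infty=\tilde O(Q^{-1/2})\qquad\text{for }(k,r)\in\mathcal R.$$
Project these $u_{kr}$ onto $U$ and orthonormalize them symmetrically. By the spectral gap, this yields an orthonormal basis $(\tilde u_{kr})$ of $U$ with $\|\tilde u_{kr}-u_{kr}\|=\tilde O(Q^{-1/2})$.

The same bound holds in sup norm. The rows of $A$ have Euclidean norm $\tilde O(\sqrt Q)$, so $\|Hf\|_\infty=\tilde O(\|f\|)$ for every $f$. Consequently $\|f\|_\infty=\tilde O(\|f\|)$ for $f\in U$. Now bound the three terms of
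$$\lambda(\tilde u-u)=(\lambda\tilde u-H\tilde u)+H(\tilde u-u)+(Hu-\lambda u),$$
noting that the first lies in $U$.

**Step 2: separating the modes.** For a Hermitian operator $X$ on $U$, put
$$F(X)=\operatorname{Var}_i\Big(\sum X_{kr,ls}\,\tilde u_{kr}(i)\overline{\tilde u_{ls}(i)}\Big)+\|HX-XH\|_F^2,$$
where $i$ is uniform. This quadratic form does not depend on the orthonormal basis, so it can be computed.

Let $\psi_1,\dots,\psi_K$ be independent uniform angles. By Step 1 and (W1), $F(X)$ is within $\tilde O(Q^{-1/2})\|X\|_F^2$ of
$$F_0(X)=\operatorname{Var}\Big(\sum X_{kr,ls}e^{\iota(r\psi_k-s\psi_l)}\Big)+\sum(\lambda_{kr}-\lambda_{ls})^2|X_{kr,ls}|^2.$$
Each character with $k\ne l$ is nonconstant and occurs exactly once. For $k=l$ and $r\ne s$, we have $|\lambda_{kr}-\lambda_{ks}|\ge c\alpha^3$. Thus $F_0$ vanishes on diagonal matrices and is at least $c\alpha^6$ times the squared norm of the off-diagonal part. By the Davis–Kahan theorem, the span of the $n$ lowest eigenvectors of $F$ is within $\tilde O(Q^{-1/2})$ of the space of diagonal matrices.

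Draw a standard Gaussian element $X$ of this span. With probability at least $1/2$, it has $\|X\|_F\le4\sqrt n$ and eigenvalue gaps at least $1/(10n^2)$. Both properties can be checked, so $O(\log Q)$ draws produce such an $X$ except with probability $Q^{-10}$. Its unit eigenvectors are, up to phases, within $\tilde O(Q^{-1/2})$ of the $u_{kr}$ in sup norm.

Discard an eigenvector $f$ if $|\langle f,(f')^r\rangle|>1/2$ for some eigenvector $f'$ and some $2\le r\le n$, with powers taken entrywise. By (W1), exactly the approximations $\hat u_k$ of the $u_{k1}$ survive.

**Step 3: phases and weights.** By Lemma 4(b), the row means of $A$ satisfy
$$b_i=\sum_la_l\frac{Q+1-2\sigma_l(i)}Q+\tilde O(Q^{-1/2}). \tag{8}$$
Each fraction in (8) has mean zero, and the absolute values of its Fourier coefficients sum to $O(\log Q)$. Moreover $\int_0^1(1-2x)e^{-2\pi\iota x}dx=1/(\iota\pi)$. So (W1) gives
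$$\iota\pi\langle u_{k1},b\rangle=a_k+\tilde O(Q^{-1/2}).$$
Rotate $\hat u_k$ so that $\hat a_k:=\iota\pi\langle\hat u_k,b\rangle$ is positive. Then both $|\hat a_k-a_k|$ and $\|\hat u_k-u_{k1}\|_\infty$ are $\tilde O(Q^{-1/2})$.

**Step 4: cutting the circles.** Let $x_k(i)\in(-Q/2,Q/2]$ represent $\sigma_k(i)-\frac12$ modulo $Q$. Let $\hat x_k(i)=\frac Q{2\pi}\arg\hat u_k(i)$, taken in the same interval. Modulo $Q$, these differ by at most $\Delta:=Q^{0.51}$. Put $J_k(r)=\{i:|\hat x_k(i)|\le r\Delta\}$.

For $i\notin J_k(2)$, we already know $\sigma_k(i)$ to within $4\Delta$. For $i\in J_k(2)$, the same is true once we know the sign of $x_k(i)$, which says whether $i$ is near the top or the bottom. Equation (8) gives the following rule.

(∗) If $\sigma_l(i)$ is known to within $4\Delta$ for all $l\neq k$, then $\sigma_k(i)$ is known to within $\tilde O(\Delta)$. For $i\in J_k(5)$, this determines the sign of $x_k(i)$.

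The rule applies to every item of $J_k(5)$ outside $\bigcup_{l\ne k}J_l(2)$. By (W2), there are $\tilde O(\Delta^2/Q)$ exceptions. We therefore know $n_k=\sum_{j\in J_k(5)}\operatorname{sgn}x_k(j)$ to that accuracy.

For $i\in J_k(2)$, use the second batch to compute
$$Y=\sum_{j\in J_k(5)}\Big[A'_{ij}-b_i+b_j-\sum_{l\ne k}\hat a_lS(\hat x_l(j)-\hat x_l(i))\Big].$$
By (4), (7) and (8), $Y$ equals $a_k\sum_{j\in J_k(5)}\operatorname{sgn}(x_k(j)-x_k(i))$ up to the following errors.

- The noise is $\tilde O(\sqrt\Delta)$ by Lemma 4(b), since $J_k(5)$ is independent of $A'$.
- Replacing each $g_l$ by $\operatorname{sgn}$ costs $O(1/\gamma)$ in total.
- The errors in $b$ and $\hat a$ cost $\tilde O(\Delta/\sqrt Q)$.
- The estimated value of $S$ is accurate to $O(\Delta/Q)$ unless $j$ is within cyclic distance $2\Delta$ of $i$ in $\sigma_l$. By (W2), the total cost is $\tilde O(\Delta^2/Q)$.
- Replacing $S$ by $\operatorname{sgn}$ in component $k$ costs $O(\Delta^2/Q)$.

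The set $J_k(5)$ contains every item with $|x_k|\le4\Delta$, and $|x_k(i)|\le3\Delta$. So the sum of signs is exactly $n_k-2x_k(i)$, and we obtain $x_k(i)$ to within $Q^{0.26}$.

This decides the sign whenever the estimate exceeds $Q^{0.26}$ in absolute value. Otherwise $|x_k(i)|\le2Q^{0.26}$. By (W3), that happens for at most one $k$ per item, and (∗) decides the last sign.

All positions are now known to within $4\Delta$. Sorting the estimates gives displacement at most $8\Delta\le Q^{0.52}$. ∎

## C Borda Rounds: Proofs of Lemma 3 and Theorem 3

**Proof of Lemma 3.** Suppose all current displacements are at most $D$. We show that one round reduces them to at most $D/2$.

Fix $k$. Let $g^w(d)=g_k(d)$ for $|d|\le w$, and $g^w(d)=\operatorname{sgn}d$ otherwise. Define the ideal score of position $x$ by
$$B(x)=\sum_{j\in T}g^w(\sigma_k(j)-x).$$

*Gaps between ideal scores.* If $T$ contains all items, telescoping gives
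$$B(x)-B(x+1)=g^w(Q-x)+g^w(x)\ge1+g_k(1).$$
In the second pass, $w=\tilde O(1)$ and every removed item belongs to a collision. By (W4), at most two nonzero terms are missing from the telescoping sum. By Proposition 1 and the choice of $L$, each is at most $\max\{g_k(1),1/4\}$. The gap is then at least $\min\{1-g_k(1),1/2\}\ge\phi_k/2$.

Thus the gaps are at least $\kappa$, where $\kappa=1$ in the first pass and $\kappa=\phi_k/2$ in the second.

*Errors in the scores.* Write $d_j=\sigma_k(j)-\sigma_k(i)$. The window $W_i$ contains every $j\in T$ with $|d_j|\le w-2D$, and no $j$ with $|d_j|>w+2D$. Outside $W_i$, the signs used in (5) are correct. Hence $s_k(i)-\hat a_kB(\sigma_k(i))$ is the sum of four errors.

1. *Window boundary.* At most $8D$ items have $w-2D<|d_j|\le w+2D$. Each contributes at most $\hat a_k(1-g_k(L))\le\hat a_k\phi_k/256$.

2. *Noise.* The set $W_i$ consists of a deterministic interval, minus at most two items, together with a subset of the deterministic boundary set. By Lemma 4(b) and (c),
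$$\Big|\sum_{j\in W_i}Z_{ij}\Big|\le C(\nu\sqrt w+D/\sqrt m).$$
Outside an event of probability $Q^{-5}$, this holds for all $i,k,D$ and all possible windows. The same data can therefore be used in every round.

3. *Weights.* Replacing each $a_l$ by $\hat a_l$ costs $\tilde O(wQ^{-1/2})=\tilde O(DQ^{-1/2})$.

4. *Other components.* These contribute at most
$$X=\max_i\sum_{l\ne k}\hat a_l\sum_{j\in W_i}\big|g_l(\sigma_l(j)-\sigma_l(i))-\operatorname{sgn}(\tau_l(j)-\tau_l(i))\big|.$$
The terms with $|\sigma_l(j)-\sigma_l(i)|>2D+C\gamma^{-1}\log Q$ total at most $1/Q$. Counting the others by (W2) gives $X=\tilde O(1+D^2/Q)$. If $D\le Q^{0.02}$, each remaining $j\ne i$ forms a collision with $i$, so (W4) gives $X\le3$. In the second pass, every such $j$ has been removed from $T$, so $X\le1/Q$.

*Contraction.* If all score errors are at most $E$, then items more than $2E/(\hat a_k\kappa)$ apart are ordered correctly. The new displacement is therefore at most
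$$\frac D8+\frac C{\alpha\kappa}\Big(\nu\sqrt{D/\gamma}+\frac D{\sqrt m}+X\Big)+\tilde O(DQ^{-1/2}). \tag{9}$$

In the first pass, (9) is at most $D/2$ for $D_0\le D\le2Q^{0.52}$. Here we use $X\le3$ when $D\le Q^{0.02}$, and $X\le DQ^{-0.01}$ otherwise.

Under the hypothesis of (b), both $\nu$ and $m^{-1/2}$ are at most a small constant times $\alpha\phi_0\sqrt\gamma$. So in the second pass, (9) is at most $D/2$ for all $1\le D\le D_0$. Displacements are integers, so the round with $D=1$ is exact. ∎

**Proof of Theorem 3.** Divide the users into $r=\lceil\log(1/\delta)/\log Q\rceil$ groups of two batches each. Since $r\log Q\le\log(Q/\delta)$, every batch has the depth required by Lemma 3(b). By the reduction of $\mu$ and Lemmas 2 and 3, each run fails with probability at most $Q^{-4}$. A majority vote on the output multisets fails with probability at most $2^rQ^{-2r}\le\delta$. ∎

## D Achievability: Proof of Theorem 4(a)

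From now on, constants may depend on the fixed parameters. They depend on the range $\rho$ introduced below only when so subscripted.

### D.1 Pilot estimates

Run steps 1 and 2 of Algorithm 1 on two batches, each holding a fraction $\epsilon/10$ of the users. Since $I\le2$, their depth is at least $c\log Q$. We may therefore take $D_0$ constant. The remaining users have depth
$$m\ge(1+\epsilon/2)\log Q/I.$$

*Dispersions.* For each item $i$, use a pilot matrix to compute
$$\min_{j:\ 0<|\tau_k(j)-\tau_k(i)|\le2D_0+1}\ \frac1{\hat a_k}\Big|A_{ij}-\sum_{l\ne k}\hat a_l\operatorname{sgn}(\tau_l(j)-\tau_l(i))\Big|.$$
These $j$ include a true neighbor of $i$, and all lie within $4D_0+1$ of $i$ in $\sigma_k$. Each $Z_{ij}$ has variance $o(1)$. By (W4), only $o(Q)$ items belong to collisions.

By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ the minimum is $g_k(1)+o(1)$ for all but $o(Q)$ items. The median over $i$ thus gives a consistent estimate $\hat\phi_k\in[0,\phi]$. Set it to zero if it is below $\phi_0/2$. This identifies the noiseless components. Let $\hat g_k$ be the corresponding function; it converges to $g_k$ uniformly.

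*The prior.* Encode each comparison by the vector with coordinates $\operatorname{sgn}(\tau_l(\text{loser})-\tau_l(\text{winner}))$. Under the true rankings, each sign vector belongs to a fraction $2^{-K}+o(1)$ of the ordered pairs. This follows from Chebyshev's inequality, since disjoint pairs have independent sign vectors.

For all but an $o(1)$ fraction of pairs, the distance in every $\sigma_l$ exceeds $\log Q$. For those pairs, the $\tau_l$ give the true signs, and $v_{ij}$ is within $o(1)$ of the sign vector. So, given $\theta$, an encoded comparison equals $z_1$ with probability $2^{-K}(1+\langle\theta,z_1\rangle)+o(1)$, uniformly in $\theta$. This has two consequences.

First, for a fresh user comparing $i$ and $j$, the context and outcome have law $P_{v_{ij}}+o(1)$.

Second, the pilot average of $z_{N,l}\mathbf 1\{(z_1,\dots,z_{N-1})=z\}$ converges to $\vartheta_l(z)$. To see this, apply the law of large numbers to the encoding by the true rankings, which differs from ours for an $o(1)$ fraction of users. Truncate these estimates at zero and use them to define $\hat P_v$.

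### D.2 The local likelihood

Choose $\zeta\in(0,1/4)$ with $(1-2\zeta)^2(1+\epsilon/2)\ge1$. Let $\rho\ge4D_0$ be a large integer constant, and put $\eta=\rho^{-2/\zeta}$. Let $[d]$ denote $d$ clipped to $[-\rho,\rho]$.

Let $\mathcal C$ be the set of pairs within distance $3\rho$ in two true rankings. Since $\mathbb E|\mathcal C|\le C_\rho$, we have $|\mathcal C|\le\log\log Q$ with probability $1-o(1)$. Condition on rankings and pilot data for which this and all the preceding conclusions hold.

Fix $k$. *Drop* a pair if it is within $2\rho$ in some $\tau_l$ with $l\ne k$, and *retain* it otherwise. For a candidate ranking $\pi$, let $v_{ij}(\pi)$ have $k$-th coordinate $g_k([\pi(j)-\pi(i)])$ and other coordinates $\operatorname{sgn}(\tau_l(j)-\tau_l(i))$. Define $\hat v_{ij}(\pi)$ in the same way with $\hat g_k$. For retained pairs,
$$\|v_{ij}(\sigma_k)-v_{ij}\|_\infty\le Ce^{-\gamma\rho/2}. \tag{10}$$

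Over all $\pi$ with $\|\pi-\tau_k\|_\infty\le D_0$, maximize
$$\mathcal L(\pi)=\sum\log\big(\hat P_{\hat v_{ij}(\pi)}(z,y)+\eta\big),$$
where the sum runs over the fresh comparisons of retained pairs.

The maximization is a dynamic program that fills the positions in order. Its state is the set of items already placed, together with the list of the last $\rho$ of them. The state determines all clipped distances to the next item. The displacement constraint leaves at most $C_\rho$ states per position.

### D.3 Clusters

For the analysis, label the items so that $\sigma_k=\mathrm{id}$. A *cluster* is a permutation $\pi\ne\mathrm{id}$ of displacement at most $2D_0$ whose successive moved items are at most $2\rho$ apart. Its *size* $s$ is the number of moved items.

A pair is *affected* by $\pi$ if its clipped signed distance changes. Such a pair contains a moved item and has distance at most $2\rho$. So a cluster affects at most $4\rho s$ pairs, and any dropped pair among them lies in $\mathcal C$.

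Split the moved items of a candidate at all gaps larger than $2\rho$. Each group is invariant under the candidate, so this factors the candidate into clusters. No pair joining two groups is affected. Hence the gain $\mathcal L(\pi)-\mathcal L(\mathrm{id})$ is the sum of the gains of the clusters. Undoing one cluster preserves the displacement constraint. Therefore **every cluster of a maximizer has nonnegative gain**.

Call a cluster *exempt* if $\phi_k=0$ and it is the transposition of an adjacent dropped pair. Call it *ordinary* if no moved item is within $2\rho$ of an end or belongs to a pair in $\mathcal C$. Define
$$\mathcal I_t(\pi)=\sum_{i<j\text{ retained}}\Gamma_t(v_{ij}(\mathrm{id}),v_{ij}(\pi)).$$

**Lemma 5.** *There is $c_1>0$, independent of $\rho$, such that the following hold for large $\rho$ and then large $Q$.*

*(a) Every nonexempt cluster has $\mathcal I_t(\pi)\ge c_1s$ for all $t\in[\zeta,1-\zeta]$.*

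*(b) Every ordinary cluster has $\mathcal I_t(\pi)\ge(1-2\zeta)I$ for some $t\in[\zeta,1-\zeta]$.*

*Proof.* (a) Concavity gives $\mathcal I_t\ge2\zeta\,\mathcal I_{1/2}$, so it suffices to treat $t=1/2$. By (F3), each retained inverted pair contributes at least $h_k^0$.

A *descent* is an inverted pair $(i,i+1)$. Every moved item lies in an inversion of length at most $4D_0$, and hence within $4D_0$ of a descent. So there are at least $s/(10D_0)$ descents, and successive descents are $O(\rho)$ apart. By (W4), two successive descents cannot both be dropped. At least a third of the descents are therefore retained, unless there is only one and it is dropped.

In that remaining case $s\le10D_0$, and (W4) shows that all other affected pairs are retained. If there is a second inversion, it contributes $h_k^0$. Otherwise $\pi$ is an adjacent transposition, and $\phi_k>0$ because $\pi$ is not exempt. A neighboring item then contributes $h_k(g_k(1),g_k(2))$. By (F2) and Proposition 1, both contributions are bounded below in terms of $\alpha,\phi_0,\phi$.

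(b) All affected pairs are retained. Take $\rho$ so large that $2(1-g_k(\rho))\le\zeta I$.

Suppose first that $\pi$ is an adjacent transposition. The rankings $\tau_l$ induce orders on the nearby items, which we extend to an environment. By (F2), clipping removes at most $2(1-g_k(\rho))$ from the sum in (3). Restricting a nonnegative concave function of $t$ to $[\zeta,1-\zeta]$ preserves at least a fraction $1-\zeta$ of its supremum. This proves the claim in this case.

Any other cluster has at least two inversions, which contribute $2h_k^0$ at $t=1/2$. Let $x$ be its leftmost moved item, so that $\pi(x)>x$ and $\pi^{-1}(x)>x$. For $1\le d<\rho$:

- the distance of the pair $(x-d,x)$ changes from $d$ to at least $d+1$;
- the distance of the pair $(x-d,\pi^{-1}(x))$ changes from at least $d+1$ to $d$.

The right end of the cluster gives two more such pairs for each $d$. All these pairs are distinct, and none is inverted. By (F2), (F3) and Proposition 2,
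$$\mathcal I_{1/2}(\pi)\ge2h_k^0+\Sigma_k-2(1-g_k(\rho))\ge(1-\zeta)I.\qquad∎$$

### D.4 The union bound

Fix a nonexempt cluster and $t\in[\zeta,1-\zeta]$. For a retained affected pair, write $P=P_{v_{ij}(\mathrm{id})}$ and $P'=P_{v_{ij}(\pi)}$. Let $G$ be the contribution to the gain from one comparison of this pair. By (10) and Section D.1,
$$\mathbb Ee^{tG}\le\sum_{z,y}P\Big(\frac{P'+\eta}{P+\eta}\Big)^t+\frac{Ce^{-\gamma\rho/2}}\eta+o(1).$$
The sum is at most $\sum P^{1-t}(P'^{\,t}+\eta^t)$, and $\eta^t\le\rho^{-2}$. So for large $\rho$ and then large $Q$,
$$\mathbb Ee^{tG}\le1-\Gamma_t(v_{ij}(\mathrm{id}),v_{ij}(\pi))+C\rho^{-2}.$$

A user's total contribution to the gain is bounded by $C_\rho$. The probability that a user makes two affected comparisons is at most $C_\rho(sp)^2=o(sp)$, since $s\le Q$. Multiplying moment generating functions over the independent users gives
$$\Pr(\text{gain}\ge0)\le\exp\big(-m[\mathcal I_t(\pi)-Cs/\rho-o(s)]\big)\le e^{-(1-\zeta)m\mathcal I_t(\pi)}.$$
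The last step holds for large $\rho$ by Lemma 5(a).

There are at most $QC_\rho^s$ clusters of size $s$. For an ordinary cluster, choose $t$ as in Lemma 5(b). Then
$$(1-\zeta)m\,\mathcal I_t(\pi)\ge(1-2\zeta)^2mI+\zeta c_1ms\ge\log Q+\zeta c_1ms.$$
At most $C_\rho^s\log Q$ clusters of size $s$ are not ordinary. For the nonexempt ones among them, use Lemma 5(a).

The probability that some nonexempt cluster has nonnegative gain is therefore at most
$$(1+\log Q)\sum_{s\ge1}\big(C_\rho e^{-\zeta c_1m}\big)^s=o(1).$$
So with probability $1-o(1)$, every component with $\phi_k>0$ is recovered exactly. Every noiseless component is recovered up to transpositions of adjacent dropped pairs.

### D.5 Collisions of noiseless components

For a pair $e$, let $U_e$ be the set of noiseless components for which $e$ was dropped and is adjacent in the output. If $U_e$ is nonempty, then $e\in\mathcal C$, and (W4) gives $|U_e|\le2$. The profile $v_e$ is now known up to $o(1)$, except for the signs in $U_e$.

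The counts of $(z,y)$ on $e$, divided by $m$, differ from $P_{v_e}(z,y)$ by $o(1)$. This holds simultaneously on $\mathcal C$ with probability $1-o(1)$, by Chebyshev's inequality and $|\mathcal C|=o(m)$.

Two different sign choices give laws whose difference is $\pm y\,\vartheta_k(z)$ or $\pm y\,(\vartheta_k(z)\pm\vartheta_l(z))$. The $\vartheta_k$ are nonnegative and nonzero, so the difference vanishes identically only if $\vartheta_k\equiv\vartheta_l$.

For $N=1$, this means $a_k=a_l$. For $N\ge2$, we have $\sum_z\vartheta_k(z)z_{1,j}=\mathbb E\theta_k\theta_j$ for every $j$, so it forces $\mathbb E(\theta_k-\theta_l)^2=0$. In both cases, $k$ and $l$ would be twins.

Hence choosing the signs whose $\hat P$ is nearest to the normalized counts corrects all remaining errors with probability $1-o(1)$. ∎

## E Converse: Proof of Theorem 4(b) and (c)

The *overlap* of two laws is $\int\min(P,P')$. It is twice the Bayes error of testing one against the other with equal priors. The overlap of two product laws is at least the product of the overlaps of their factors. Applying the same random map to both laws cannot decrease it.

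We use Chernoff's theorem [16]. For fixed laws that are not mutually singular, the overlap of $n$ independent copies is $\exp(-n(\mathsf C+o(1)))$, where
$$\mathsf C=\sup_{0<t<1}\Big(-\log\int P^{1-t}P'^{\,t}\Big).$$

**Proof of (b).** More data cannot hurt, so assume that the depth is $m=(1-\epsilon)\log Q/I+o(1)$. Fix a small $\zeta>0$. Give the estimator a Poisson number of users with mean $(1+\zeta)M$; this is at least $M$ with probability $1-o(1)$. The counts of the possible user records are then independent Poisson variables.

*Hidden bits.* Choose $k$ with $I_k=I$. A *site* is a pair of positions $x,x+1$ in $\sigma_k$, where $x$ is a positive multiple of $\lceil Q^\zeta\rceil$ and $x\le Q-Q^\zeta$. Reveal all the rankings, except for the order $\xi_x$ of the two items at each site. These bits are conditionally independent and uniform.

In the rest of the proof, measure distances in ranking $k$ with the items at each site ordered by label. Put $\ell=\log^2Q$. Let $\mathcal E_x$ be the set of pairs that contain an item of site $x$ and have distance at most $\ell$ in ranking $k$. Call a pair *remote* if its distance exceeds $\ell$ in every ranking.

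*Reduction to independent tests.* Modify the Poisson intensities in two ways.

- In (1), replace $g_l$ by $\operatorname{sgn}$ for every pair whose distance in ranking $l$ exceeds $\ell$. By Proposition 1, the total change in intensity is $o(1)$.
- Delete every record that has one comparison in $\bigcup_x\mathcal E_x$ and another comparison that is not remote. These records have total intensity $O(M\cdot Q^{-1-\zeta}\ell\cdot\ell/Q)=o(1)$.

The law of the data changes by $o(1)$ in total variation, uniformly in the bits. Now each record's intensity depends on at most one bit. The optimal probability of finding all the bits is therefore
$$\prod_x(1-\Omega_x/2)+o(1), \tag{11}$$
where $\Omega_x$ is the overlap of the two hypotheses at site $x$.

Remote comparisons enter the intensities only through their sign vectors. So the counts of triples $(e,z,y)$ with $e\in\mathcal E_x$ are sufficient for $\xi_x$. By the equidistribution shown in Section D.1, their means are
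$$(1+\zeta+o(1))\,m\,P_{v_e}(z,y),$$
where $v_e$ is the modified profile and the prefactor depends only on $z$.

*Hard sites.* Choose an environment $\omega$ whose value in (3) is at most $I+\zeta$. Choose $\rho$ with $8(1-g_k(\rho))\le\zeta$. Call a site *hard* if the other rankings order the items at positions $x-\rho,\dots,x+1+\rho$ as $\omega$ orders $-\rho,\dots,1+\rho$, and keep them more than $\ell$ apart.

The first requirement has constant positive probability, independently across sites. The second fails at each site with probability $o(1)$. Hence, with probability $1-o(1)$, there are at least $c_\rho Q^{1-\zeta}$ hard sites.

At a hard site, consider first the pairs inside this window. Their counts can be obtained by thinning the sum of $\lceil(1+2\zeta)m\rceil$ independent Poisson vectors with means $P_{v_e}(z,y)$. The thinning does not depend on the hypothesis. For one such vector, $-\log\int P^{1-t}P'^{\,t}$ is the sum of $\Gamma_t$ over these pairs, which is at most $I+\zeta$. By Chernoff's theorem, their overlap is at least
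$$\exp\big(-(1+2\zeta)m(I+\zeta+o(1))\big).$$

For the other pairs of $\mathcal E_x$, the two intensity vectors differ in $\ell_1$ by at most $8m(1-g_k(\rho))\le\zeta m$. Coupling through their common part gives overlap at least $e^{-\zeta m}$.

Thus $\Omega_x\ge Q^{-(1-\epsilon)-C\zeta}$ at every hard site. For small $\zeta$, the sum of the $\Omega_x$ diverges, and (11) tends to zero. ∎

**Proof of (c).** Let $k$ and $l$ be twins. Let $X$ count the pairs that are adjacent in both $\sigma_k$ and $\sigma_l$, in opposite orders. Then $\mathbb EX=1-1/Q$ and $\mathbb EX(X-1)\le1$. The second moment inequality gives $\Pr(X\ge1)\ge1/2-o(1)$.

Transpose such a pair in both rankings. This preserves the sum of coordinates $k$ and $l$ of every $v_{ij}$. By (1) and the definition of twins, it preserves the law of the data. It also changes the multiset of reference rankings, except on an event of probability $o(1)$.

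Partition the tuples of rankings according to the law of the data. Given the class, the true tuple is uniform on it and independent of the data. At most $K!$ tuples share one multiset. So in a class containing two different multisets, every estimator errs with probability at least $1/(K!+1)$. Such classes have total probability at least $1/2-o(1)$. ∎

## F Running Time: Proof of Theorem 2

Thinning the data and forming the comparison matrices take $O(MN+Q^2)$ operations. Diagonalizing $H$ takes $O(Q^3)$, and inverse-polynomial accuracy suffices in all the perturbation bounds. The rest of Section B and all the Borda rounds take $\tilde O(Q^2)$. For fixed parameters, tabulating contexts, running the dynamic programs and resolving collisions take $O(MN+Q^2)$. ∎
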